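# Population Stress Tests: How Many Forecasters Must Be Deployed Together?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters that are harmless one at a time can be dangerous together. I ask how much of this danger is visible to a test that deploys at most $k$ of them at once. The setting is a linear market with $d$ assets, $p$ lags, and a library of forecasters of any size. I prove four theorems. First, with one asset and $k\ge2$, the largest factor by which such a test can understate worst-case deployment risk is within $1$ of $\lfloor p/2\rfloor/(k-1)$. Second, with $d$ assets and $p\ge5$, the factor is infinite for $k<2d$ and of order $1+d^2p/k$ otherwise. Third, every tested population can be nearly white noise while an untested one has variance of order $p/\log^2p$. Fourth, approximating the worst case within $p^{1-\epsilon}$ is NP-hard, so for one asset, testing pairs is close to optimal among efficient methods. The results extend the edge theorem of robust control from stability to variance.

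## 1 Introduction

A forecast that is traded on changes the series it predicts. Schmitt (2026) calls the resulting loss *deployment risk* and proposes two related diagnostics. A *crowding curve* follows the risk as the adoption of a model grows. A *population stress test* deploys several models together, to find fragility that none of them shows alone.

The second diagnostic has a size, and the proposal leaves it open. An evaluator with $N$ models does not know how capital will be divided among them, and a grid over all divisions grows exponentially in $N$. The practical alternative is to test single models, pairs, or triples. What does a test of groups of size $k$ certify about the whole population?

I answer this for linear feedback. A market with $d$ assets and $p$ lags has $d^2p$ coefficients. A test with $k<2d$ can miss an explosive population altogether. Once $k\ge2d$, the test recovers a fraction of order $\min\{1,k/(d^2p)\}$ of the worst-case risk, and no larger fraction can be guaranteed. The guarantee does not depend on the number of models, the strength of price impact, or the distance from instability.

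## 2 From stability to deployment risk

The closest earlier result is the edge theorem of Bartlett, Hollot, and Huang (1988): a polytope of monic polynomials of fixed degree is stable if its edges are. For one asset, it says that pairs of forecasters suffice to detect instability.

Instability can be witnessed at a single complex frequency, and a small group can imitate a large population there. Risk is an integral over all frequencies. A large population can excite many resonances at once, and a small group can imitate only some of them. The theorems below count how many.

| Object | Meaning |
|---|---|
| Population $m$ | A division of capital among the forecasters |
| Tested risk $R^{[k]}(f)$ | Worst deployment risk of $f$ with at most $k$ forecasters active |
| Population risk $R^{\rm all}(f)$ | Worst deployment risk of $f$ over all populations |
| Understatement factor $U(d,p,k)$ | Supremum of the ratio $R^{\rm all}/R^{[k]}$ |

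## 3 Time series mediated by a population

Forecasters $f_1,\dots,f_N$ induce actions $A_t^i$ from the history $H_t$. Returns $Y_t\in\mathbb R^d$ follow
$$Y_{t+1}=\mu(H_t)+\beta\sum_{i=1}^Nm_iA^i_t+\varepsilon_{t+1}.$$
Here $\mu(H_t)$ and each $A^i_t$ are fixed linear functions of the last $p$ returns. The noise is i.i.d. and centered, with covariance $\Sigma\succ0$. The shares $m=(m_0,\dots,m_N)$ lie in the probability simplex $\Delta$, with $m_0$ the passive share. With lag operator $L$, the model reads
$$\Phi_m(L)Y_t=\varepsilon_t,\qquad \Phi_m=\sum_{i=0}^Nm_i\Phi_i,$$
where each $\Phi_i$ is a real $d\times d$ matrix polynomial of degree at most $p$ with $\Phi_i(0)=I$. A population is *stable* if $\det\Phi_m(z)\ne0$ for $|z|\le1$.

Let $f$ be any linear forecaster with at most $p$ lags, in the library or not, and write its error as $E(L)Y_t$. Its deployment risk is its stationary mean squared error,
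$$R_m(f)=\|E\Phi_m^{-1}\Sigma^{1/2}\|_2^2,\qquad \|G\|_2^2:=\int_0^{2\pi}\|G(e^{i\theta})\|_F^2\,\frac{d\theta}{2\pi}.$$
Set $R_m(f)=\infty$ if $m$ is unstable. The risk $R_m(0)$ of the zero forecast is the total variance of returns.

**Definition 1 (Understatement factor).** Let $\Delta_k$ be the set of populations in which at most $k$ of $m_1,\dots,m_N$ are nonzero. Put
$$R^{[k]}(f)=\sup_{m\in\Delta_k}R_m(f),\qquad R^{\rm all}(f)=\sup_{m\in\Delta}R_m(f).$$
Then $U(d,p,k)$ is the least $U\in[1,\infty]$ such that $R^{\rm all}(f)\le U\,R^{[k]}(f)$ for all markets, libraries, and forecasters $f$ with $d$ assets and $p$ lags.

Every list $\Phi_0,\dots,\Phi_N$ occurs under Schmitt's crowding rule, in which $A^i_t=f_i(H_t)$ and $\beta=-\gamma<0$. It suffices to give $f_i$ the lag coefficients of $(\Phi_i-\Phi_0)/\gamma$. As $\gamma\to\infty$, the ratio $R_m(f_i)/R_m(0)$ tends to $1$ uniformly over stable $m$. The lower bounds below are proved for $f=0$, and so they also hold for the deployed forecasters' own risks.

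### 3.1 When a test certifies stability

**Proposition 1 (Stability threshold).** *If every population in $\Delta_{2d}$ is stable, then every population is stable. For each $d$ there is a library of $2d$ forecasters, with $p=5$ and white-noise passive returns, such that every population in $\Delta_{2d-1}$ is stable and the equal mixture is explosive.*

The first assertion follows from the classical edge-theorem argument. The second shows that smaller tests give no guarantee. All proofs are in Appendix A.

## 4 With one asset, pairs bound every population

**Theorem 1 (Edge theorem for risk).** *For $p\ge1$ and $k\ge2$,*
$$\frac{\lfloor (p-k)/2\rfloor}{k-1}\;\le\;U(1,p,k)\;\le\;\max\Big\{1,\frac{\lfloor p/2\rfloor}{k-1}\Big\}.$$

Since $U\ge1$, this determines $U$ within an additive $1$. For $p\ge2$, no population is more than $p/2$ times as risky as the worst pair. Groups of $\lfloor p/2\rfloor+1$ find the worst case exactly.

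The proof writes the risk as a finite sum over frequencies that depend on the population. Holding a conjugate pair of these frequencies fixed costs one linear constraint on $m$. Under that constraint, the pair's contribution is convex in $m$. It is therefore maximized at a sparse population.

## 5 With many assets, the factor is the parameter count divided by $k$

**Theorem 2 (Multi-asset understatement).** *Let $d\ge2$ and $p\ge5$. If $k<2d$, then $U(d,p,k)=\infty$. If $k\ge2d$, then*
$$\frac{d^2(p-3)}{8k}\;\le\;U(d,p,k)\;\le\;1+\frac{72\,d^2(p+1)}{k}.$$

The two powers of $d$ have different sources. The market has on the order of $dp$ modes, and imitating the population on one mode takes on the order of $d$ forecasters. The upper bound replaces the scalar convexity argument by interpolation at points inside the unit disc.

## 6 Clean reports and better algorithms do not close the gap

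The examples behind Theorems 1 and 2 are close to instability, so their tests already report large risks. One might hope for a much better guarantee when the tests find nothing. The possible gain is at most polylogarithmic.

**Theorem 3 (Risk behind a clean report).** *Fix $k\ge2$ and $\epsilon>0$. There is $c>0$ such that, for all large $p$, some one-asset market with unit noise variance, $p$ lags, and $k+1$ forecasters has every population stable and satisfies*
$$R^{[k]}(0)\le1+\epsilon,\qquad R^{\rm all}(0)\ge\frac{c\,p}{\log^2p}.$$

Every risk is at least the noise variance. Hence every tested feedback gap, meaning deployment risk minus passive risk, is at most $\epsilon$ in absolute value.

One might instead give up small groups and search $\Delta$ by some other method.

**Theorem 4 (Hardness).** *For every $\epsilon\in(0,1)$, it is NP-hard to approximate $R^{\rm all}(0)$ within a factor $p^{1-\epsilon}$, given $\Phi_0,\dots,\Phi_N$ with rational coefficients. This holds with one asset, white-noise passive returns, and every population stable.*

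By comparison, the proof of Theorem 1 obtains the factor $p/2$ from the $\binom{N+1}2$ edges of $\Delta$ alone. On an edge, the Lyapunov equation gives the risk as a rational function of one variable. Its maximum can be found to any fixed relative accuracy in polynomial time.

## 7 A closed-form example

Take an even $h\ge4$, a small $\eta>0$, and $0<\rho<1$. Let $b_1=\eta z$, $b_2=\eta z^2$, $b_3=-b_1-b_2$, and
$$\Phi_0=1,\qquad\Phi_i(z)=1+b_i(z)+\rho z^h\Big(1+\frac{b_i(z)+b_i(1/z)}2\Big).$$
The equal mixture of the three forecasters gives $Y_t=-\rho Y_{t-h}+\varepsilon_t$. Its spectrum has $h/2$ equal peaks in $(0,\pi)$. Any other fully invested population adds damping to the peak at frequency $\theta$, of order
$$\eta^2\sin^2\theta\,\big(m_1-m_3+2(m_2-m_3)\cos\theta\big)^2.$$
A pair can make this vanish at only one peak. For $h=250$, and so $p=252$, the ratio $R^{\rm all}/R^{[2]}$ is at least $125$ in the limit $\rho\uparrow1$ followed by $\eta\downarrow0$. By Theorem 1, no library with $252$ lags exceeds $126$.

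## 8 Implications for evaluation

A population stress test should report $k$, $d$, and $p$ along with its worst observed risk. Theorems 1 and 2 turn these numbers into a bound for every division of capital. Single-model crowding curves do not support such a bound, even for one asset. The test must also vary the shares within each group, since the guarantees concern the maximum over shares.

Longer memory has an evaluation cost. Keeping the same certificate requires $k$ to grow in proportion to $d^2p$. Adding models to the library increases the number of groups to test but not their required size.

## 9 Related work

**Prediction with feedback.** Deployment risk and the two diagnostics are from Schmitt (2026), whose theorems concern one forecaster over one step or a short horizon. Performative prediction (Perdomo et al., 2020) has multi-agent versions (Narang et al., 2023; Piliouras and Yu, 2023). Nagarajan and Ashok (2026) give a spectral criterion under which individually stable learners destabilize joint retraining. These papers do not bound a population's risk by that of its small subgroups.

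**Robust control.** Besides the edge theorem, Cobb and DeMarco (1989) determine the dimension of faces needed to certify stability of a polytope of matrices. Proposition 1 is an analogue for matrix polynomials. Gurvits and Olshevsky (2009) prove that stability of matrix polytopes is NP-hard to check. Theorem 4 concerns the scalar case, where checking stability is easy. Work on robust variance, or $H_2$ performance, includes perturbation-radius calculations (Zhao, Grimble, and Stoustrup, 1999) and semidefinite upper bounds (Conway and Horowitz, 2011). Carathéodory's theorem gives $U=1$ for $k>d^2p$. I know of no earlier uniform bound on variance from smaller faces.

**Tools.** Identity (3) is Szegő quadrature (Jones, Njåstad, and Thron, 1989; see also Clark, 1972). The greedy expansion in A.4 is adaptive Fourier decomposition (Qian and Wang, 2011; Alpay et al., 2017). Lemma 2 is a matrix inequality in the spirit of Pekarskii (1984), proved with weighted Hankel matrices (see Peller, 2003). Encoding independent sets as feasible subsystems of linear equations follows Amaldi and Kann (1995).

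## 10 Limitations and scope

The market is linear and the shares are constant in time. Nothing is proved here for concave impact, retraining, or switching between models. The evaluator is assumed to have a correct simulator, so identifying the feedback remains a separate problem. The lower bounds use designed libraries, and I do not claim that training produces them. The exact value in Theorem 1, the constants in Theorem 2, and the need for the logarithm in Theorem 3 remain open.

## 11 Conclusion

In a linear market, groups of $2d$ forecasters are enough to certify stability, and in general they are necessary. Certifying deployment risk within a constant factor takes groups of order $d^2p$. Between these sizes, the worst-case understatement falls as $1/k$.

## Appendix A: Proofs

I use one standard fact from linear programming. If $\Delta$ is cut by $j$ linear equations, each vertex of the resulting polytope has at most $j+1$ nonzero coordinates. Write $\mathcal H^2$ for the Hardy space of the disc, $\|\cdot\|$ for the operator norm, and $\asymp$ for equality up to absolute constant factors. All examples have $\Sigma=I$.

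### A.1 A resonant family

Fix an even $h\ge2$, a splitting $d=d_1+d_2$ with $d_1\ge1$, and $0<\eta\le1/4$. Let $b$ be a real scalar polynomial and $B$ a real $d_2\times d_1$ matrix polynomial. Assume that both vanish at $0$, both have degree less than $h$, and $|b|,|b'|,\|B\|\le\eta$ on the closed disc. For $\rho>0$, define
$$\Phi^{b,B}(z)=\begin{pmatrix}\big[1+b(z)+\rho z^h\big(1+\tfrac{b(z)+b(1/z)}2\big)\big]I_{d_1}&\rho z^hB(1/z)^\top\\ B(z)&I_{d_2}\end{pmatrix}.$$
This is a polynomial of degree at most $h+\deg b$, with the convention $\deg0=0$. It equals $I$ at $0$ and is affine in $(b,B)$. If $d_2=0$, write $\Phi^b$ and read $\ker B$ as $\mathbb C^{d_1}$.

Let $Z_h=\{\zeta:\zeta^h=-1\}$, which contains no real point. For $\zeta\in Z_h$, put $\kappa_\zeta=\dim\ker B(\zeta)$ if $\operatorname{Im}b(\zeta)=0$, and $\kappa_\zeta=0$ otherwise. Let $\kappa=\sum_\zeta\kappa_\zeta$.

**Lemma 1.** *Let $\Phi=(1-\lambda)I+\lambda\Phi^{b,B}$ with $\lambda\in[0,1]$.*

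*(a) $\Phi$ is stable if $\rho<1$. It is also stable if $\rho=1$ and either $\lambda<1$ or $\kappa=0$.*

*(b) Let $(b,B)$ range over a compact set on which $\kappa\le\kappa_0$. Then*
$$\limsup_{\rho\uparrow1}\ \sup_{\lambda,b,B}\ (1-\rho^2)\|\Phi^{-1}\|_2^2\le\frac{(1+\eta^2)^2}{(1-\eta)^4}\cdot\frac{\kappa_0}h.$$

*(c) If $d=1$ and $\rho<1$, then*
$$\|\Phi^{-1}\|_2^2\asymp\frac1h\sum_{\zeta\in Z_h}\frac1{(1-\rho)+(1-\lambda)+(\lambda\operatorname{Im}b(\zeta))^2}.$$

*Proof.* Put $\psi=1+\lambda b$. The Schur complement $S$ of the lower right block is a polynomial with $S(0)=I$ and $\det S=\det\Phi$. On the unit circle,
$$S=\psi I+z^h\chi,\qquad\chi=\lambda\rho\big((1+\operatorname{Re}b)I-\lambda B^*B\big),\qquad0\preceq\chi\preceq\rho\big(\operatorname{Re}\psi-(1-\lambda)\big)I.\tag1$$

(a) The analytic function $S/\psi-I$ vanishes at $0$ and has norm at most $\rho$ on the circle. By the Schwarz lemma its norm is at most $\rho|z|$. So $S(z)$ can be singular only if $\rho=|z|=1$ and $\chi$ has the eigenvalue $|\psi|$. By (1), this forces $\lambda=1$, $\operatorname{Im}b(z)=0$, and the eigenspace to be $\ker B(z)$. Singularity then also requires $z^h=-1$.

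(b) Take any sequence of parameters with $\rho\uparrow1$, and pass to a subsequence along which $(\lambda,b,B)$ converges. If the limit has $\lambda<1$, then $\|\Phi^{-1}\|_2$ stays bounded by (a). Suppose the limit has $\lambda=1$, and let $\kappa_\zeta$ refer to the limit.

Let $r_1\ge\dots\ge r_{d_1}$ be the eigenvalues of $\chi/|\psi|$ at $e^{i\theta}$, and let $\omega=h\theta-\arg\psi$. Then
$$\|S^{-1}\|_F^2=|\psi|^{-2}\sum_j|1+r_je^{i\omega}|^{-2}.$$
The denominators converge uniformly. By the proof of (a), the $j$th limit vanishes only at those $\zeta\in Z_h$ with $j\le\kappa_\zeta$. Hence the terms stay bounded, apart from $\kappa_\zeta$ of them on a short fixed arc around each $\zeta$.

For those terms we may assume $1-\eta\le r_j\le\rho$. Since $|1+re^{i\omega}|^2/r$ decreases on $(0,1]$,
$$|1+r_je^{i\omega}|^2\ge(1-\eta)|1+\rho e^{i\omega}|^2.$$
Also $|\psi|\ge1-\eta$ and $\omega'\ge h(1-\eta)$. Changing variables to $\omega$ bounds the integral of each such term by $[(1-\eta)^4h(1-\rho^2)]^{-1}$. Finally, block inversion gives $\|\Phi^{-1}\|_2\le(1+\eta^2)\|S^{-1}\|_2+\sqrt{d_2}$.

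(c) Put $\alpha=\arg\psi$, so $|\alpha|<1$ and $|\alpha'|\le1/3$. On the arc $|\theta-\theta_\zeta|\le\pi/h$ around $\zeta=e^{i\theta_\zeta}$, we have $\Phi=\psi(1-re^{ix})$, where
$$x=h(\theta-\theta_\zeta)-\alpha,\qquad r=\rho\Big(1-\frac{1-\lambda}{\operatorname{Re}\psi}\Big)\cos\alpha.$$
The three factors of $r$ lie in $[0,1]$, and $|x|\le\pi+1$. Therefore
$$|\Phi|\asymp|x|+1-r\asymp|x|+(1-\rho)+(1-\lambda)+\alpha^2.$$
Moreover $|\alpha-\alpha(\theta_\zeta)|\le|\theta-\theta_\zeta|/3\le(|x|+|\alpha|)/6$. It follows that
$$|x|+\alpha^2\asymp|x|+\alpha(\theta_\zeta)^2\asymp|x|+(\lambda\operatorname{Im}b(\zeta))^2.$$
On the arc, $x'\asymp h$ and $x$ covers $[-2,2]$. Integrate in $x$ and sum over $\zeta$. ∎

Now take $\Phi_0=I$ and $\Phi_i=\Phi^{b_i,B_i}$. Each $\Phi_m$ has the form in Lemma 1, with $\lambda=1-m_0$ and $(b,B)$ a convex combination of the active pairs $(b_i,B_i)$.

Suppose the pairs sum to zero. The equal mixture then has variance $d_1/(1-\rho^2)+d_2$. Suppose also that $\kappa\le\kappa_0$ on all convex combinations of $k$ pairs. Rescaling the pairs does not change $\kappa$, so $\eta$ can be made arbitrarily small. Part (b) gives
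$$U(d,p,k)\ge hd_1/\kappa_0\qquad\text{whenever }p\ge h+\max_i\deg b_i.\tag2$$

### A.2 Proof of Proposition 1

Suppose some population is unstable. By compactness, there is a point $w$ of least modulus such that $\Phi_m(w)v=0$ for some $m\in\Delta$ and $v\neq0$. Here $0<|w|\le1$.

The origin lies in the convex hull of the points $\Phi_i(w)v\in\mathbb C^d=\mathbb R^{2d}$. If it were an interior point, it would remain in the hull after $|w|$ was slightly reduced, contradicting minimality. So a supporting hyperplane through the origin contains all the points of positive weight. Carathéodory's theorem in this hyperplane writes the origin as a convex combination of at most $2d$ of them. This gives an unstable population in $\Delta_{2d}$.

For the example, take $h=4$, $d_1=1$, $b=t_0z$, and $B=t_1z+t_2z^2$, where
$$t=(t_0,t_1,t_2)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^{d-1}.$$
Since $Z_4$ has no real point, $\kappa>0$ only for $t=0$. Let the $2d$ forecasters correspond to the vertices of a small simplex in $\mathbb R^{2d-1}$ with barycenter $0$.

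At $\rho=1$, all of $\Delta_{2d-1}$ is stable by Lemma 1(a). By compactness this persists for some $\rho>1$. The equal mixture then has determinant $1+\rho z^4$, whose zeros lie inside the disc. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Normalize $\Sigma=1$. By Proposition 1 we may assume that all populations are stable, since otherwise $R^{[k]}=\infty$.

Let $n=p+1$ and $\phi=\Phi_m$, and put $\phi^\#(z)=z^n\phi(1/z)$. Then $\Theta=\phi^\#/\phi$ is a Blaschke product of degree $n$. For $\deg e\le p$ and $g\in\mathcal H^2$,
$$\langle\Theta g,e/\phi\rangle=\int\frac{g\,z^n\bar e}{\phi}\,\frac{d\theta}{2\pi}=0,$$
because $z^n\bar e$ agrees on the circle with a polynomial vanishing at $0$. By counting dimensions, the functions $e/\phi$ form $\mathcal H^2\ominus\Theta\mathcal H^2$. The polynomials of degree at most $p$, with norm $\|e/\phi\|_2$, therefore have reproducing kernel
$$K_m(z,w)=\frac{\phi(z)\overline{\phi(w)}-\phi^\#(z)\overline{\phi^\#(w)}}{1-z\bar w}.$$

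Call the $n$ distinct solutions of $\Theta(\zeta)=1$ the *nodes* of $m$. They lie on the unit circle, and the formula shows that their kernel functions are mutually orthogonal. Parseval's identity gives
$$R_m(f)=\sum_{\text{nodes }\zeta}\frac{|E(\zeta)|^2}{K_m(\zeta,\zeta)}.\tag3$$

Put $u_m(\theta)=e^{-in\theta/2}\Phi_m(e^{i\theta})$, which is linear in $m$. On the circle, $\phi-\phi^\#=2ie^{in\theta/2}\operatorname{Im}u_m$. So $\zeta=e^{i\theta}$ is a node exactly when $\operatorname{Im}u_m(\theta)=0$. At a node, letting $z\to\zeta$ in the kernel gives
$$0<K_m(\zeta,\zeta)=-2\operatorname{Re}u_m(\theta)\cdot\operatorname{Im}u_m'(\theta).\tag4$$
For every $m$, the point $1$ is a node, and $-1$ is a node exactly when $n$ is even. The other nodes form $q=\lfloor p/2\rfloor$ conjugate pairs.

Fix $m^*\in\Delta$. Let $Z$ consist of its real nodes and the $\min\{k-1,q\}$ pairs that contribute most to (3). Let $Q$ be the set of populations for which every point of $Z$ is a node. It contains $m^*$ and is cut from $\Delta$ by at most $k-1$ linear equations, one for each pair. On $Q$,
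$$R_m(f)\ge F(m):=\sum_{\zeta\in Z}\frac{|E(\zeta)|^2}{K_m(\zeta,\zeta)}.$$

By (4), each denominator is a product of two linear functions that never vanish on the convex set $Q$. After changing signs, both are positive there. The function $1/(xy)$ is convex for $x,y>0$, so $F$ is convex on $Q$. It attains its maximum at a vertex, which has at most $k$ nonzero coordinates. Thus $R^{[k]}(f)\ge F(m^*)$.

Finally, $F(m^*)=R_{m^*}(f)$ if $k-1\ge q$. Otherwise $F(m^*)\ge\frac{k-1}qR_{m^*}(f)$.

*Lower bound.* Let $h=2\lfloor(p-k)/2\rfloor$. If $h\le k$, the claim follows from $U\ge1$. Otherwise, let $b_1,\dots,b_{k+1}$ be the vertices of a simplex with barycenter $0$ in the real span of $z,\dots,z^k$.

Any convex combination $b$ of $k$ vertices is nonzero. So $\operatorname{Im}b(e^{i\theta})$ equals $\sin\theta$ times a nonzero polynomial in $\cos\theta$ of degree at most $k-1$. Hence $\kappa\le2(k-1)$, and (2) applies. ∎

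### A.4 Proof of Theorem 2

The case $k<2d$ follows from Proposition 1. Say that a matrix function has *order at most $n$* if it equals $C_1(I-zA)^{-1}C_2$ for complex matrices, with $A$ of size $n\times n$ and spectral radius below $1$.

**Lemma 2.** *If $G$ has order at most $n$, then*
$$\|G\|_2^2\le18n\max_{|w|<1}(1-|w|^2)\|G(w)\|^2.$$

*Proof.* Write $G=\sum_lG_lz^l$, and call the maximum $M^2$. Put $c_i=4^{-i}\binom{2i}i$ and $\nu_l=\int_0^1t^l\sqrt{1-t}\,dt$. Define block matrices indexed by $i,j\ge0$:
$$X_{ij}=\sqrt{c_ic_j}\,G_{i+j},\qquad W_{ij}=\sqrt{(i+1)(j+1)}\,\nu_{i+j}G_{i+j}.$$

Since $\sum_{i+j=l}c_ic_j=1$, the Hilbert–Schmidt norm of $X$ is $\|G\|_2$. Since $G_{i+j}=(C_1A^i)(A^jC_2)$, its rank is at most $n$. Its trace norm is therefore at most $\sqrt n\|G\|_2$.

For finitely supported sequences of vectors, put $x(w)=\sum_j\sqrt{j+1}\,x_jw^j$, and define $y(w)$ likewise. With $da$ the normalized area measure on the disc,
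$$\sum_{i,j}y_i^*W_{ij}x_j=\int y(w)^*G(w)x(\bar w)\sqrt{1-|w|^2}\,da,\qquad\int|x|^2\,da=\sum_j|x_j|^2.$$
Cauchy–Schwarz gives $\|W\|\le M$. Hence
$$M\sqrt n\|G\|_2\ge\operatorname{tr}(W^*X)=\sum_l\|G_l\|_F^2\;\nu_l\sum_{i+j=l}\sqrt{(i+1)(j+1)c_ic_j}.$$

Log-convexity of the gamma function gives
$$c_i\ge\frac1{\sqrt{\pi(i+1)}},\qquad\nu_l\ge\frac{\sqrt\pi}{2(l+1)\sqrt{l+2}}.$$
For $i+j=l$, the numbers $t=(i+1)(j+1)$ are at most $(l+2)^2/4$, so $t^{1/4}\ge t\,(2/(l+2))^{3/2}$. They sum to $\binom{l+3}3$. The coefficient of $\|G_l\|_F^2$ is therefore at least $\frac{\sqrt2}6\cdot\frac{l+3}{l+2}$. Thus $\|G\|_2\le3\sqrt{2n}\,M$. ∎

*Upper bound, step 1: a greedy expansion.* Again assume that all populations are stable. Put $\Psi_m=\Sigma^{-1/2}\Phi_m$ and $T_m=E\Psi_m^{-1}$. The companion form with state $(Y_t,\dots,Y_{t-p})$ shows that $T_m$ has order at most $n=d(p+1)$. From here on, $\mathcal H^2$ consists of $d\times d$ matrix functions.

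Let $G$ have order at most $n$. By Lemma 2, there are $|w|<1$ and a unit vector $u$ with $(1-|w|^2)|G(w)u|^2\ge\|G\|_2^2/(18n)$. Define
$$V(z)=I-uu^*+\frac{z-w}{1-\bar wz}uu^*,\qquad P(z)=\frac{1-|w|^2}{1-\bar wz}G(w)uu^*.$$
The matrix $V$ is unitary on the circle. The subspace $\mathcal H^2V=\{X\in\mathcal H^2:X(w)u=0\}$ has complex codimension $d$, and $P$ is orthogonal to it. Since $(G-P)(w)u=0$,
$$G=P+G^+V,\qquad\|G^+\|_2^2=\|G\|_2^2-\|P\|_2^2\le\Big(1-\frac1{18n}\Big)\|G\|_2^2.$$

The remainder also has order at most $n$. Indeed, the identity
$$(1-\bar wz)(I-wA)-(1-|w|^2)(I-zA)=(z-w)(A-\bar wI)$$
gives
$$G^+(z)=C_1(I-zA)^{-1}\big[C_2(I-uu^*)+(A-\bar wI)(I-wA)^{-1}C_2uu^*\big].$$

Fix $m^*\in\Delta$, and apply this step $s=\lfloor k/(2d)\rfloor$ times, starting from $T_{m^*}$. Index the resulting objects by $j=1,\dots,s$. The subspace $\mathcal N=\mathcal H^2V_s\cdots V_1$ has real codimension $2ds$. Each extracted term $P_jV_{j-1}\cdots V_1$ is orthogonal to $\mathcal N$, and the final remainder times $V_s\cdots V_1$ lies in $\mathcal N$. Therefore
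$$\operatorname{dist}(T_{m^*},\mathcal N)^2\ge\Big(1-\big(1-\tfrac1{18n}\big)^s\Big)R_{m^*}(f)\ge\frac s{s+18n}R_{m^*}(f).\tag5$$

*Step 2: a sparse population.* Let
$$Q=\{m\in\Delta:\ \Psi_m\Psi_{m^*}^{-1}-\tau I\in\mathcal N\text{ for some }\tau\in\mathbb R\}.$$
Every $X\in\mathcal N$ satisfies $X(w_1)u_1=0$, so $I\notin\mathcal N$. Hence $Q$ is cut from $\Delta$ by $2ds-1$ real linear equations, and $\tau=\tau(m)$ is a well-defined affine function on $Q$.

We have $m^*\in Q$ and $\tau(m^*)=1$. Also $\tau(m)u_1=\Psi_m(w_1)\Psi_{m^*}(w_1)^{-1}u_1$, which is nonzero by stability. So $\tau>0$ on $Q$.

Choose a vertex $m$ of $Q$ that minimizes $\tau$. It has at most $2ds\le k$ nonzero coordinates, and $0<\tau\le1$. Since $T_m$ is bounded and analytic,
$$T_{m^*}-\tau T_m=T_m(\Psi_m\Psi_{m^*}^{-1}-\tau I)\in\mathcal N.$$
Thus $R_m(f)\ge\|\tau T_m\|_2^2\ge\operatorname{dist}(T_{m^*},\mathcal N)^2$. The upper bound follows from (5) and $s\ge k/(4d)$.

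*Lower bound.* Use A.1 with $b=0$, $h=2\lfloor p/2\rfloor$, and $d_1=\lceil d/4\rceil\le d_2$. Put
$$g=d_2-d_1+1,\qquad\kappa_0=\frac{h(k-1)}{(h-2)g}.$$
Let $\mathcal B$ be the real vector space of polynomials $B=\sum_{l=1}^{h-1}B^{(l)}z^l$. By interpolation, evaluation at any $h/2-1$ points of $Z_h$ in the upper half-plane maps $\mathcal B$ onto $(\mathbb C^{d_2\times d_1})^{h/2-1}$. The complex $d_2\times d_1$ matrices of nullity $j$ form a manifold of real codimension $2j(d_2-d_1+j)\ge2jg$.

Suppose $\kappa>\kappa_0$ at $B$. Among the $h/2$ points in the upper half-plane, discard one of least nullity. The remaining nullities sum to at least $\frac\kappa2(1-\frac2h)$. Prescribing them defines a submanifold of $\mathcal B$ of codimension at least $g\kappa(1-2/h)>k-1$. So $\{\kappa>\kappa_0\}$ lies in finitely many submanifolds of codimension at least $k$.

Consider the $k$-tuples whose convex hull meets one of these submanifolds. After choosing an entry of positive weight, such a tuple is a smooth function of the meeting point, $k-1$ weights, and the other $k-1$ entries. These are at most $k\dim\mathcal B-1$ parameters, so the tuples form a null set.

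Draw $B_1,\dots,B_k$ as independent standard Gaussian elements of $\mathcal B$, and set $B_{k+1}=-\sum_{i\le k}B_i$. Any $k$ of these have a joint density. Almost surely, then, $\kappa\le\kappa_0$ on every convex combination of $k$ of them. By (2),
$$U(d,p,k)\ge\frac{(h-2)\,d_1g}{k-1}.$$
Here $h-2\ge p-3$. Checking the four residues of $d$ modulo $4$ gives $d_1g\ge d^2/8$. ∎

### A.5 Proof of Theorem 3

The constants $c,C>0$ may depend on $k$. Let $h$ be large and even, and put $\delta=h^{-4k-5}$ and $\rho=1-\delta$.

*Step 1: a gap of order $h$.* Fix a simplex with vertices $b_0,\dots,b_{k+1}$ and barycenter $0$ in the span of $z,\dots,z^{k+1}$, with $|b_i|,|b_i'|\le1$ on the disc. For $m\in\Delta$, let $b=\sum_{i=0}^{k+1}m_ib_i$ and $\phi_m=\Phi^{b/h}$. Every $\phi_m$ is stable by Lemma 1(a).

If $m\in\Delta_k$, then $b$ lies on the boundary of the simplex. So $\operatorname{Im}b(e^{i\theta})=\sin\theta\;q(\cos\theta)$, where $\deg q\le k$ and $\max_{[-1,1]}|q|\ge c$. The points of $Z_h$ in the upper half-plane have imaginary parts at least $2/h$, and real parts at least $c/h^2$ apart. By Lagrange interpolation, $|q|\ge ch^{-2k}$ at one of any $k+1$ of these real parts. Hence $(\operatorname{Im}b(\zeta)/h)^2\ge ch\delta$ for all but at most $2k$ points of $Z_h$. Lemma 1(c) gives
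$$\|1/\phi_m\|_2^2\le\frac C{h\delta}\qquad(m\in\Delta_k).\tag6$$

*Step 2: a common filter.* Fix a large integer $M$. Let $n$ be the least positive integer with $(Mn2^n)^2h\delta\ge M$, and put $J=Mn$. As $h\to\infty$, we have $n\to\infty$, $n=O(\log h)$, and
$$M\le(J2^n)^2h\delta\le16M.\tag7$$
Define
$$D(w)=\sum_{l=0}^{J-1}\Big(1-\frac lJ\Big)w^l,\qquad g=\frac{2(D-1)}{J-1},\qquad F=D\,(1+g)^n.$$
Positivity of the Fejér kernel gives $\operatorname{Re}D\ge1/2$ and $\operatorname{Re}g\ge-1/(J-1)$ on the closed disc. So $F$ has no zero there, and $F(0)=1$.

Take $\Phi_m(z)=\phi_m(z)F(-z^h)$. This family is affine in $m$ and stable, and its degree is $O(Mh\log^2h)$. Write $w=-z^h=e^{is}$ with $|s|\le\pi$. The map $z\mapsto w$ preserves normalized arc length.

*Step 3: the region $|s|\le1/(nJ)$.* The coefficients of $g$ are nonnegative and sum to $1$, so here $|g-1|\le J|s|\le1/n$. Also $|D|\asymp J$ whenever $|s|\le1/J$. Thus $|F|\asymp J2^n$ on this region. By (6) and (7), it contributes at most $C/M$ to $R_m(0)$ for $m\in\Delta_k$.

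At the barycenter of $\Delta$, we have $\phi_m=1-\rho w$. Its modulus is at most $2\delta$ for $|s|\le\delta$, a subset of the region. Hence
$$R^{\rm all}(0)\ge\frac c{\delta(J2^n)^2}\ge\frac{ch}{16M}.$$

*Step 4: the region $|s|>1/(nJ)$.* We have $|\phi_m-(1-w)|\le3/h=o(1/(nJ))$ and $|1+g|^n\ge e^{-1/M}-o(1)$. So, uniformly in $m$ and $s$,
$$|\Phi_m|\ge(e^{-1/M}-o(1))\,|(1-w)D(w)|,\qquad(1-w)D(w)=1-\frac1J\sum_{l=1}^Jw^l.$$

For $|s|\le1/J$, the last expression has modulus at least $cJ|s|$. This part of the region contributes at most $Cn/J=C/M$.

For $|s|\ge1/J$, the average $J^{-1}\sum_lw^l$ has modulus $|\sin(Js/2)|/(J|\sin(s/2)|)$. This is bounded away from $1$ and tends to $0$ pointwise. By bounded convergence, this part contributes at most $e^{2/M}+o(1)$.

Altogether $R^{[k]}(0)\le e^{2/M}+C/M+o(1)$. Choose $M$ so that this is below $1+\epsilon$ for large $h$. Given $p$, take an even $h$ near a small constant multiple of $p/\log^2p$. ∎

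### A.6 Proof of Theorem 4

Zuckerman (2007) proves that, for every $\epsilon>0$, approximating the clique number of an $n$-vertex graph within $n^{1-\epsilon}$ is NP-hard. By complementation, the same holds for the independence number $\iota$.

Given a graph on $\{1,\dots,n\}$, set $N=n+1$, $h=2n$, $a=1/(32n^2)$, $\delta=a^2/n^3$, and $\rho=1-\delta$. For each vertex $v$, let $\theta_v=(2v-1)\pi/h$ and
$$\ell_v(m)=m_v-\sum_{u\sim v}m_u-\frac1n\sum_{i=1}^{n+1}m_i=:\sum_{i=1}^{n+1}\ell_{vi}m_i.$$
Then $|\ell_{vi}|\le2$.

The vectors $(\sin l\theta_v)_{v\le n}$, for $l=1,\dots,n$, are orthogonal with squared norms at least $n/2$. So there are polynomials $b_i$ in the span of $z,\dots,z^n$ with $\operatorname{Im}b_i(e^{i\theta_v})=a\ell_{vi}$, whose coefficients are at most $4a$ in absolute value. Replace each coefficient by a rational within $\delta/n$ of it. This takes polynomial time, changes each value by at most $\delta$, and leaves $|b_i|,|b_i'|\le1/4$.

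Let $\Phi_0=1$ and $\Phi_i=\Phi^{b_i}$, with $p=3n$. All populations are stable by Lemma 1(a). Lemma 1(c), with the rounding error absorbed into $\delta$, gives
$$nR_m(0)\asymp S(m):=\sum_{v=1}^n\frac1{\delta+m_0+a^2\ell_v(m)^2}.$$

Put $m_v=1/n$ on a maximum independent set, and assign the remaining capital to forecaster $n+1$. Then $m_0=0$ and $\ell_v=0$ on that set, so $S(m)\ge\iota/\delta$.

Conversely, if $m_0\ge1/2$, then $S(m)\le2n\le1/\delta$. If $m_0<1/2$, adjacent vertices satisfy $\ell_u+\ell_v\le-1/n$. The vertices with $|\ell_v|<1/(2n)$ therefore form an independent set, and together they contribute at most $\iota/\delta$. Every other vertex contributes at most $4n^2/a^2=4/(n\delta)$. So $S(m)\le(\iota+4)/\delta$.

Hence $R^{\rm all}(0)\asymp\iota/(n\delta)$. An approximation within $p^{1-\epsilon}$ would approximate $\iota$ within $O(n^{1-\epsilon})$, which is below $n^{1-\epsilon/2}$ for large $n$. ∎
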